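\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{pbm}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A square-root law for the number of kernels selected by multiple kernel learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized least squares with two layers (RLS2) learns a convex combination of $m$ basis kernels from $\ell$ examples, and usually sets most of the weights to zero. In the absence of a sparse underlying model, the known bound on the number of non-zero weights is of order $\ell$, and there are outputs for which it is attained. This paper shows that noise in the outputs reduces the number to about $\sqrt{\ell}$. If the outputs are Gaussian with arbitrary mean $\mu$ and covariance $\sigma^2I$, and the regularized kernel matrices have joint condition number $\chi$, the expected number of selected kernels is at most
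\[
1+\chi\log m+\left(\sqrt{\chi}-1/\sqrt{\chi}\right)\sqrt{\left(\ell+\|\mu\|^2/(2\sigma^2)\right)\log m}.
\]
No sparsity or incoherence hypothesis is needed. After a refinement of the logarithm, the leading term is asymptotically exact for fixed $\chi$, constant included: it is attained by random kernels for weak signals, and by a linear machine for strong signals. Exponential tail bounds, an extension to infinite dictionaries, and the worst-case order of the bias of the plug-in degrees of freedom of RLS2 are also obtained.
\end{abstract}

\section{Introduction}\label{sec1}

Sparsity is one of the main reasons for learning a kernel as a convex combination of basis kernels \cite{Lanckriet04,Rakotomamonjy08}. A kernel with zero weight can be dropped from the predictor, together with the features or the source of data it was built from. Dinuzzo \cite{Dinuzzo10} interpreted multiple kernel learning as a kernel machine with two layers, in which the selected kernels are the hidden units in use, and studied the version with square loss under the name RLS2. His experiments record the number of selected kernels along regularization paths. In a separate discussion, he measures the complexity of a linear RLS2 model by a trace formula that treats the learned kernel as fixed, and points out that this formula differs from Stein's unbiased estimate of the degrees of freedom. The two topics are closely tied: as shown below, the term missing from the trace formula is a weighted count of the selected kernels. How large can this count be, when nothing is assumed about the target function?

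Earlier answers are of two kinds. By Carath\'eodory's theorem, $\ell+1$ kernels always suffice for $\ell$ examples \cite{Micchelli05,Argyriou05}. Stronger conclusions are available when the target is itself sparse and the kernels satisfy irrepresentability, incoherence or restricted eigenvalue conditions \cite{Bach08,Lounici11,Suzuki11}. For the Lasso, one can also use the fact that the expected number of selected variables equals the degrees of freedom \cite{Zou07}. This last route does not give a useful bound for kernels of high rank, a single one of which may already have order $\ell$ degrees of freedom.

Here it is shown that, at bounded conditioning and bounded signal-to-noise ratio, \emph{every} dictionary of $m$ kernels yields
\[
O\big(\sqrt{\ell\log m}\big)
\]
selected kernels on average over the noise, whatever the target. To our knowledge, no bound of order smaller than $\ell$ was available in this generality. Randomness is known to improve on Carath\'eodory's bound in other problems, such as quadratic programs on the simplex with independent coefficients \cite{Kingman89,Chen18} and nonparametric maximum likelihood for Gaussian mixtures \cite{Polyanskiy20,Han26}. Those results rely on a random matrix or on a specific analytic dictionary. In the present setting the matrices are arbitrary, and only the $\ell$ outputs are random.

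In section \ref{sec2}, the number of selected kernels is expressed through the rank of a Jacobian matrix and related to the degrees of freedom. Section \ref{sec3} contains the square-root law, which is derived from an exponential inequality obtained by a change of variables in the space of outputs. In section \ref{sec4}, matching lower bounds identify the asymptotic constant. Proofs are collected in the Appendix.

\section{Selected kernels and degrees of freedom}\label{sec2}

Let $R^1,\ldots,R^m$, with $m\geq2$, be symmetric positive semi-definite $\ell\times\ell$ matrices, namely the scaled basis kernels evaluated on the training inputs. The inputs are regarded as fixed. Let $\Delta_m=\{d\in\R^m: d\geq0,\ \sum_kd_k=1\}$ and $R(d)=\sum_kd_kR^k$. Given outputs $y\in\R^\ell$ and a regularization parameter $\lambda>0$, the method of \cite{Dinuzzo10} solves the following problem.

\begin{pbm}[RLS2]\label{P1}
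\[
\min_{c\in\R^\ell,\ d\in\Delta_m}\left(\frac12\|y-R(d)c\|^2+\frac\lambda2c^TR(d)c\right).
\]
\end{pbm}

\noindent Put $A_k=R^k+\lambda I$ and $A(d)=\sum_kd_kA_k$. For fixed $d$, the minimum is reached at $c=A(d)^{-1}y$, and substitution leaves a convex problem in the weights \cite[Lemma 3]{Dinuzzo10}.

\begin{pbm}\label{P2}
\[
\min_{d\in\Delta_m}\ y^TA(d)^{-1}y.
\]
\end{pbm}

Define $n(y)$, the \emph{number of selected kernels}, as the least number of non-zero entries in a solution of Problem \ref{P2}. When the solution is unique, this is simply the size of its support. Taking the least number avoids counting, for instance, repeated copies of one kernel.

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices, and $\preceq$ is the semi-definite order. The dictionary is described by numbers $\alpha>0$ and $\chi>1$ such that
\begin{equation}\label{cond}
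\alpha I\preceq A_k\preceq\chi\alpha I,\qquad k=1,\ldots,m.
\end{equation}
Such numbers always exist, since one may take $\alpha=\lambda$ and $\chi\geq1+\max_k\|R^k\|/\lambda$. If the $R^k$ are non-singular, $\chi$ can also be kept bounded as $\lambda\to0$. We abbreviate
\[
\kappa=\chi-1,\qquad\theta=\sqrt\chi-1/\sqrt\chi .
\]

Good conditioning alone does not produce sparsity. Take $m=\ell$, $R^k=\lambda\kappa e_ke_k^T$ and $y\in\{-1,1\}^\ell$. The objective of Problem \ref{P2} is then proportional to $\sum_k(1+\kappa d_k)^{-1}$, whose only minimizer is the uniform vector. Thus $n(y)=\ell$, however close $\chi$ is to one.

The next Lemma is the counterpart for Problem \ref{P2} of the sensitivity analysis of the group Lasso by Vaiter et al.\ \cite{Vaiter12}, and its proof follows the same lines.

\begin{lem}\label{L1}
The vector $c(y)=A(d)^{-1}y$ is the same for all solutions $d$ of Problem \ref{P2}, and $\|c(y)-c(y')\|\leq\|y-y'\|/\alpha$. Moreover, $n(y)\leq\ell$. One can choose a solution $d(y)$ with $n(y)$ non-zero entries so that, on an open set $\Omega\subseteq\R^\ell$ of full measure, $c$ and $d$ are continuously differentiable and the Jacobian of $c$ is
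\begin{equation}\label{jac}
\nabla c(y)=A^{-1/2}(I-\Pi)A^{-1/2},
\end{equation}
where $A=A(d(y))$ and $\Pi$ is an orthogonal projector of rank $n(y)-1$.
\end{lem}

From now on, $d$, $c$, $A$ and $\Pi$ refer to this choice unless otherwise stated. The fitted values are $\widehat y=R(d)c=y-\lambda c$. For $y\sim\mathcal N(\mu,\sigma^2I)$, Stein's identity \cite{Stein81} states that $\E[(y-\mu)^Tg(y)]=\sigma^2\E\operatorname{div}g(y)$ for every Lipschitz map $g:\R^\ell\to\R^\ell$. The degrees of freedom and their plug-in approximation are
\[
df=\frac{\E[(y-\mu)^T\widehat y]}{\sigma^2}=\E\operatorname{div}\widehat y,\qquad\widehat{df}=\tr\left(R(d)A^{-1}\right).
\]
For linear basis kernels, $\widehat{df}$ is the quantity proposed in \cite[subsection 4.2]{Dinuzzo10}.

\begin{lem}\label{L2}
On $\Omega$, it holds that $\operatorname{div}\widehat y-\widehat{df}=\lambda\tr(A^{-1}\Pi)$. Consequently,
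\[
\frac{\lambda}{\chi\alpha}\,(\E n-1)\ \leq\ df-\E\,\widehat{df}\ \leq\ \E n-1 .
\]
\end{lem}

\noindent In other words, each selected kernel after the first costs at most one degree of freedom beyond those counted by the trace formula.

\section{A square-root law}\label{sec3}

The main result is a bound on $n(y)$ that holds for all dictionaries and all targets.

\begin{thm}\label{T1}
Assume (\ref{cond}), and let $y\sim\mathcal N(\mu,\sigma^2I)$ with $\mu\in\R^\ell$ and $\sigma>0$. Then
\begin{equation}\label{main}
\E n\leq1+\chi\log m+\theta\sqrt{\left(\ell+\frac{\|\mu\|^2}{2\sigma^2}\right)\log m}.
\end{equation}
In addition, for all $b,t>0$, letting $L=\log m+t$,
\begin{equation}\label{tail}
\PP\left(n(y)>1+\chi L+\theta\sqrt{(\ell+b)L/2}\ \textrm{ and }\ \|y\|^2\leq b\sigma^2\right)\leq e^{-t}.
\end{equation}
\end{thm}

\noindent When the signal-to-noise ratio $\|\mu\|^2/(\ell\sigma^2)$ is bounded, (\ref{main}) and $n\leq\ell$ give $\E n=O(\sqrt{\chi\ell\log m})$. This improves on Carath\'eodory's bound as soon as $\chi\log m=o(\ell)$. For example, if the kernels are bounded by one and $\lambda=\ell\lambda_0$ with $\lambda_0\leq1$, one can take $\chi=1+1/\lambda_0$, and the condition becomes $\lambda_0\gg(\log m)/\ell$. The target may involve all the basis kernels, or be unrelated to them.

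By Lemma \ref{L2}, the right-hand side of (\ref{main}) also bounds the bias of $\widehat{df}$. Square-root bounds on such \emph{excess degrees of freedom} were obtained in \cite{Tibshirani19,Cauchois21} for a different procedure, which picks one linear smoother from a finite list by minimizing Stein's risk estimate.

Theorem \ref{T1} follows from an exponential inequality involving the dispersion of the selected kernels around the learned one. Define
\[
\Gamma(y)=A^{-1}\Big(\sum_{k=1}^md_k(A_k-A)^2\Big)A^{-1},\qquad V(y)=\frac12\left(\tr\Gamma+\frac{y^T\Gamma y}{\sigma^2}\right),
\]
and let $\psi(x)=(x-1)(\chi-x)/x^2$.

\begin{lem}\label{L3}
Under the hypotheses of Theorem \ref{T1},
\begin{equation}\label{var}
\Gamma\preceq\psi(A/\alpha)\preceq\frac{\theta^2}{4}I,
\end{equation}
and, for every integer $N\geq1$ and every $0<s<1/\kappa$,
\begin{equation}\label{exp}
\E\exp\left((n(y)-1)\log(1+s)-\frac{s^2V(y)}{N(1-s\kappa)}\right)\leq\binom{m+N-1}{N}.
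\end{equation}
\end{lem}

The mechanism is easiest to see for $N=1$. Each basis kernel defines an injective map of the space of outputs,
\[
\Phi_k(y)=y+s\left(y-A_kc(y)\right).
\]
By Lemma \ref{L1}, there are $n(y)-1$ directions along which $c$ is stationary, and every $\Phi_k$ stretches them by the factor $1+s$. The map also displaces $y$ and distorts the remaining directions. However, these two effects cancel to first order when they are averaged over $k$ with the \emph{learned} weights $d_k(y)$. Wherever $n(y)$ is large, at least one of the $m$ maps must therefore expand Gaussian measure by a large factor, and an injective map can do so only on a set of small measure.

Inequality (\ref{exp}) plays a role similar to that of the bound of McMullen and Vitale \cite{McMullen91,Vitale96}, which controls the sum of the intrinsic volumes of a convex body by the exponential of its normalized mean width. The use of $N>1$ is an instance of Maurey's empirical method \cite{Pisier81}, and the first inequality in (\ref{var}) is the variance bound of Bhatia and Davis \cite{Bhatia00}.

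\subsection{Degrees of freedom and the choice of the scaling}

The sample size in (\ref{main}) can be replaced by measures of the complexity of the fitted model.

\begin{thm}\label{T2}
Let $\|R^k\|\leq\kappa\lambda$ for all $k$, and $y\sim\mathcal N(\mu,\sigma^2I)$. Then
\[
\E n\leq1+(1+\kappa)\log m+\sqrt{2\kappa\,\E\left[\widehat{df}+\lambda\,c^TR(d)c/\sigma^2\right]\log m}.
\]
If $\mu=0$, the last term is at most $2\sqrt{\kappa\,df\log m}$.
\end{thm}

\noindent Consider the common scaling rule $\tr R^k=1$ \cite{Rakotomamonjy08,Dinuzzo10}, and suppose that every basis kernel has effective rank $\tr R^k/\|R^k\|$ at least $r$. One can take $\kappa=1/(r\lambda)$. Since $\widehat{df}\leq1/\lambda$ and $\lambda^2c^TR(d)c\leq y^TR(d)y$, Theorem \ref{T2} gives
\[
\E n\leq1+\left(1+\frac1{r\lambda}\right)\log m+\frac1\lambda\sqrt{\frac{2\log m}{r}\left(1+\frac{\E\max_ky^TR^ky}{\sigma^2}\right)}.
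\]
The sample size no longer appears explicitly, and the outputs enter only through the largest alignment $y^TR^ky$, the quantity used to initialize RLS2.

\subsection{Gaussian process outputs}

Problem \ref{P2} is unchanged if $y$ and $A_k$ are replaced by $Ty$ and $TA_kT^T$, with $T$ invertible, and the proof of Theorem \ref{T1} uses no property of the $A_k$ other than (\ref{cond}). Hence, (\ref{main}) also holds for $y\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite, provided that $\alpha\Sigma\preceq A_k\preceq\chi\alpha\Sigma$ and that $\|\mu\|^2/\sigma^2$ is replaced by $\mu^T\Sigma^{-1}\mu$.

This form applies to matrices that are individually very ill-conditioned. Suppose that the outputs are samples of a centered Gaussian process with kernel matrix $R^0$, observed with noise of variance $\lambda$, so that $\Sigma=R^0+\lambda I$. If $\gamma^{-1}R^0\preceq R^k\preceq\gamma R^0$ for some $\gamma>1$ and all $k$, then
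\[
\E n\leq1+\gamma^2\log m+(\gamma-1/\gamma)\sqrt{\ell\log m}\qquad\textrm{for every }\lambda>0.
\]
For instance, Mat\'ern kernels of a given smoothness on a given Euclidean space, with amplitudes and coordinate-wise length scales in a compact subset of $(0,\infty)$, have spectral densities with bounded ratios. A single $\gamma$ then works for all sample sizes and all locations of the inputs.

\subsection{Infinite dictionaries}

The bound $\ell+1$ of \cite{Argyriou05} covers continuously parameterized basis kernels. The square-root law extends to that setting too.

\begin{thm}\label{T3}
Let $\mathcal A$ be a compact set contained in the convex hull of $m$ symmetric matrices satisfying (\ref{cond}). Let $n(y)$ be the least number of elements of $\mathcal A$ whose convex hull contains a minimizer of $y^TA^{-1}y$ over $A\in\operatorname{conv}\mathcal A$. Then (\ref{main}) holds for $y\sim\mathcal N(\mu,\sigma^2I)$.
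\end{thm}

\noindent As an application, let $\mathcal A=\{A_t:t\in[0,1]^q\}$ satisfy (\ref{cond}), with $\|A_t-A_{t'}\|\leq\alpha H\|t-t'\|_\infty$ for some $H\geq1$. On a grid of $\lceil2H\ell^2\rceil^q$ points, every $t$ has a neighbor $t'$ such that the absolute values of the entries of $A_t-A_{t'}$ sum to at most $\alpha/2$. Thus, $\mathcal A$ lies in the convex hull of the matrices $A_{t'}\pm(\alpha/2)E_{ij}$, where $E_{ij}$ has ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. These matrices satisfy (\ref{cond}) with parameters $\alpha/2$ and $2\chi+1$. For bounded $\chi$ and bounded signal-to-noise ratio, it follows that $\E n=O\big(\sqrt{q\ell\log(H\ell)}\big)$.

\section{Optimality of the square-root law}\label{sec4}

Let $\overline n(\ell,m,\chi,\rho)$ denote the supremum of $\E n$ over all instances of Problem \ref{P1} satisfying (\ref{cond}), when $y\sim\mathcal N(\mu,\sigma^2I)$ and $\|\mu\|=\rho\sigma$. In this section $\ell\to\infty$, while $m$ and $\rho$ may depend on $\ell$.

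\begin{thm}\label{T4}
Fix $\chi>1$, and let $D=\ell+\rho^2/2$. Assume that $\log(m/\sqrt D)$ tends to infinity and is $o(\ell)$. Then
\begin{equation}\label{sharp}
\overline n(\ell,m,\chi,\rho)\leq(1+o(1))\left(\sqrt\chi-\frac1{\sqrt\chi}\right)\sqrt{D\log\frac m{\sqrt D}}.
\end{equation}
Equality holds in (\ref{sharp}) if $\rho^2=o(\ell)$. It also holds if $\rho^2/\ell\to\infty$ and $m<\ell$.
\end{thm}

\noindent For weak signals, the Theorem covers all dictionary sizes from just above $\sqrt\ell$ to just below exponential in $\ell$. When $\rho^2$ is comparable to $\ell$, Lemma \ref{L4} below shows that the order in (\ref{sharp}) is still correct, although the exact constant is not determined here. The two cases of equality come from quite different dictionaries.

\subsection{Random basis kernels}

Let $P_1,\ldots,P_m$ be independent, uniformly distributed orthogonal projectors of rank $\lfloor\ell/(\chi+1)\rfloor$, and put
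\begin{equation}\label{rand}
R^k=\lambda\kappa P_k.
\end{equation}
Condition (\ref{cond}) holds with $\alpha=\lambda$. By invariance under rotations and rescaling of $y$, the distribution of $n(y)$ is the same for all $y\neq0$.

\begin{lem}\label{L4}
Let $\chi$, possibly depending on $\ell$, be bounded away from one. Assume that $\Lambda=\log(m/\sqrt{\chi\ell})\to\infty$ and $\chi\Lambda=o(\ell)$. For the kernels (\ref{rand}) and any $y\neq0$,
\[
\E n(y)\geq\left(1/2-o(1)\right)\theta\sqrt{\ell\Lambda}.
\]
If $\chi$ is fixed, the factor $1/2$ can be replaced by $1$.
\end{lem}

\noindent Hence, for fixed $\chi$ and weak signals, a random dictionary asymptotically selects as many kernels as the worst one. The first part of the Lemma shows that the growth of (\ref{main}) with $\chi$ is correct as well: if $\chi\geq2$, $m\geq\chi\ell$, $\chi\log m=o(\ell)$ and $\rho^2=O(\ell)$, then $\overline n$ has exact order $\sqrt{\chi\ell\log m}$. The proof establishes the bound with factor $1/2$ also for $df-\E\,\widehat{df}$ under pure noise, averaged over the dictionary. The worst-case bias of the trace formula therefore has the same order.

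\subsection{Linear machines}

The dependence on the signal is attained by linear RLS2, in which each basis kernel is built from one feature. Let $m<\ell$, index the examples by $0,\ldots,\ell-1$, and put
\begin{equation}\label{lin}
x^k=\frac{e_0+\sqrt\chi\,e_k}{\sqrt{\chi+1}},\qquad R^k=\lambda\kappa\,x^k(x^k)^T,\qquad\mu=\rho\sigma e_0.
\end{equation}
Again, (\ref{cond}) holds with $\alpha=\lambda$. All the features are equally correlated with the target, so that the choice among them is made by the noise.

\begin{lem}\label{L5}
Fix $\chi>1$, and assume that $m<\ell$, $\rho\geq\sqrt\ell$ and $m/\rho\to\infty$. For the instance (\ref{lin}),
\[
\E n\geq(1-o(1))\,\theta\sqrt{\frac{\rho^2}{2}\log\frac m\rho}.
\]
\end{lem}

\section{Conclusions}

Multiple kernel learning with the square loss returns sparse combinations even when the target is not sparse. With Gaussian noise, the number of selected kernels obeys a square-root law, whose sharp constant is $\sqrt\chi-1/\sqrt\chi$. The same law governs the error made by treating the learned kernel as fixed when degrees of freedom are computed. A practical consequence is that the selection of about $\sqrt\ell$ kernels out of many is not, by itself, evidence of a sparse underlying model.

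The results concern regression with noisy outputs, and the example in section \ref{sec2} shows that they do not extend to arbitrary dictionaries with labels $\pm1$. Bound (\ref{main}) is also uninformative once $\chi\log m$ is comparable to $\ell$, as may happen at the weakly regularized end of a path.

\appendix

\section*{Appendix (proofs)}

\noindent\textbf{Proof of Lemma \ref{L1}}

The objective of Problem \ref{P2} is convex, with partial derivatives $-c^TA_kc$, where $c=A(d)^{-1}y$. Hence, $d\in\Delta_m$ is optimal if and only if there is a vector $c$ such that
\begin{equation}\label{kkt}
y=\sum_kd_kA_kc,\qquad c^TA_kc=\max_jc^TA_jc\quad\textrm{whenever }d_k>0.
\end{equation}
These conditions imply that $y$ is a subgradient at $c$ of the $\alpha$-strongly convex function $\frac12\max_jc^TA_jc$. For two such pairs, $(y-y')^T(c-c')\geq\alpha\|c-c'\|^2$, which gives both the uniqueness of $c$ and the Lipschitz bound.

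Let $d$ be a solution whose support $S$ has size $n(y)$. The vectors $A_kc$, $k\in S$, are affinely independent. Otherwise, $y$ would be a convex combination of fewer of them, and the new weights would satisfy (\ref{kkt}). It follows that $d$ is the only solution supported on $S$, and that
\[
U=\operatorname{span}\{(A_j-A_k)c:\ j,k\in S\}
\]
has dimension $n(y)-1$. By (\ref{kkt}), $c$ is orthogonal to $U$, so that $n(y)\leq\ell$ for $y\neq0$. Clearly, $n(0)=1$.

Define $d(y)$ by taking the first such $S$ in lexicographic order. By the Tarski--Seidenberg theorem, $S$, $d$ and $c$ are semi-algebraic functions of $y$. Therefore, outside a closed semi-algebraic set of dimension less than $\ell$, the support is locally constant and $d,c$ are continuously differentiable \cite{Bochnak98}. Call $\Omega$ the complement of this set.

For $y\in\Omega$, let a dot denote the derivative in a direction $h$. Differentiating (\ref{kkt}), and using $\sum_{k\in S}\dot d_k=0$, we obtain
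\[
h-A\dot c=\sum_{k\in S}\dot d_kA_kc\in U,\qquad\dot c\perp U.
\]
Thus, $A^{-1/2}h$ is the sum of an element of $A^{-1/2}U$ and of the vector $A^{1/2}\dot c$, which is orthogonal to $A^{-1/2}U$. Formula (\ref{jac}) follows, with $\Pi$ the orthogonal projector onto $A^{-1/2}U$.

\medskip\noindent\textbf{Proof of Lemma \ref{L2}}

We have $\widehat{df}=\ell-\lambda\tr A^{-1}$ and, by (\ref{jac}),
\[
\operatorname{div}\widehat y=\ell-\lambda\tr\nabla c=\ell-\lambda\tr A^{-1}+\lambda\tr(A^{-1}\Pi).
\]
The eigenvalues of $\lambda A^{-1}$ lie in $[\lambda/(\chi\alpha),1]$, and $\Pi$ has rank $n-1$. Taking expectations gives the two inequalities.

\medskip\noindent\textbf{Proof of Theorem \ref{T1}}

We use Lemma \ref{L3}, proved next, with $N=1$. Given $L,w>0$, define $s$ by $1/s=\chi-\frac12+\sqrt{w/L}$, so that $0<s<1/(\kappa+\frac12)$. From
\[
\log(1+s)\geq\frac{s}{1+s/2},\qquad\frac{1+s/2}{1-s\kappa}\leq\frac1{1-s(\kappa+1/2)},
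\]
it follows that
\begin{equation}\label{opt}
\frac{L+s^2w/(1-s\kappa)}{\log(1+s)}\leq L\left(\frac1s+\frac12\right)+\frac{w}{1/s-\kappa-1/2}=\chi L+2\sqrt{wL}.
\end{equation}
Apply Jensen's inequality to (\ref{exp}), and use (\ref{opt}) with $L=\log m$ and $w$ decreasing to $\E V$. The result is
\begin{equation}\label{local}
\E n\leq1+\chi\log m+2\sqrt{\E V\,\log m}.
\end{equation}
By (\ref{var}), $V\leq\theta^2(\ell+\|y\|^2/\sigma^2)/8$. Therefore,
\begin{equation}\label{EV}
\E V\leq\frac{\theta^2}{4}\left(\ell+\frac{\|\mu\|^2}{2\sigma^2}\right),
\end{equation}
which proves (\ref{main}).

For (\ref{tail}), take $L=\log m+t$ and $w=\theta^2(\ell+b)/8$. On the event in (\ref{tail}) we have $V\leq w$, so that, by (\ref{opt}), the exponent in (\ref{exp}) exceeds $L$. By Markov's inequality, the probability of this event is at most $me^{-L}=e^{-t}$.

\medskip\noindent\textbf{Proof of Lemma \ref{L3}}

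Dividing all the $A_k$ by $\alpha$ changes neither $d$ nor $\Gamma$, so assume $\alpha=1$. From $(A_k-I)(\chi I-A_k)\succeq0$ we get $A_k^2\preceq(1+\chi)A_k-\chi I$, and hence
\[
\sum_kd_k(A_k-A)^2=\sum_kd_kA_k^2-A^2\preceq(A-I)(\chi I-A).
\]
Multiplying by $A^{-1}$ on both sides gives $\Gamma\preceq\psi(A)$. As a function of $z=1/x$, $\psi$ equals $(1-z)(\chi z-1)$, whose maximum is $(\chi-1)^2/(4\chi)=\theta^2/4$. This proves (\ref{var}).

Let $\mathcal M$ be the set of all averages of $N$ matrices taken, with repetitions allowed, from $A_1,\ldots,A_m$. It has at most $\binom{m+N-1}{N}$ elements. For $M\in\mathcal M$, define
\[
\Phi_M(y)=(1+s)y-sMc(y).
\]
Since $c$ is $1$-Lipschitz and $\|M\|\leq\chi$,
\[
\|\Phi_M(y)-\Phi_M(y')\|\geq(1-s\kappa)\|y-y'\|.
\]
Thus, $\Phi_M$ is injective, with non-singular Jacobian on $\Omega$. Let $\varphi$ be the density of $y$, and put
\[
Z_M(y)=\log\frac{\varphi(\Phi_M(y))}{\varphi(y)}+\log|\det\nabla\Phi_M(y)|,\qquad y\in\Omega.
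\]
By the change of variables formula, $\E e^{Z_M}=\int_{\Phi_M(\Omega)}\varphi\leq1$. Summing over $M$,
\begin{equation}\label{union}
\E\exp\Big(\max_{M\in\mathcal M}Z_M\Big)\leq\binom{m+N-1}{N}.
\end{equation}

It remains to bound the maximum from below at a fixed $y\in\Omega$. Write $n=n(y)$ and $G=A-M$. Since $y=Ac$, we have $\Phi_M(y)=y+sGc$, so that
\begin{equation}\label{dens}
\log\frac{\varphi(\Phi_M(y))}{\varphi(y)}=-\frac{s}{\sigma^2}(y-\mu)^TGc-\frac{s^2}{2\sigma^2}\,y^TA^{-1}G^2A^{-1}y.
\end{equation}
Let the $\ell-n+1$ columns of $Q$ be an orthonormal basis of the null space of $\Pi$, and let $W=A^{-1/2}Q$. Then $\nabla c=WW^T$ and $W^TAW=I$. With $X=W^TGW$, Sylvester's determinant identity gives
\begin{align*}
\det\nabla\Phi_M&=\det\left((1+s)I-sMWW^T\right)\\
&=(1+s)^{n-1}\det\left((1+s)I-sW^TMW\right)=(1+s)^{n-1}\det(I+sX).
\end{align*}
The matrix $X$ is symmetric, and $X\succeq-\kappa I$ because $M\preceq\chi I\preceq\chi A$. For $x\geq-s\kappa$,
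\[
x-\log(1+x)=\int_0^x\frac{z\,dz}{1+z}\leq\frac{x^2}{2(1-s\kappa)}.
\]
Moreover, $X$ is a compression of $A^{-1/2}GA^{-1/2}$, so that
\[
\tr X^2\leq\tr\left((GA^{-1})^2\right)\leq\tr\left(A^{-1}G^2A^{-1}\right),
\]
where the last step is the inequality $\tr(B^2)\leq\tr(B^TB)$. Consequently,
\begin{equation}\label{det}
\log|\det\nabla\Phi_M|\geq(n-1)\log(1+s)+s\tr(W^TGW)-\frac{s^2\tr(A^{-1}G^2A^{-1})}{2(1-s\kappa)}.
\end{equation}

Still keeping $y$ fixed, let $M$ be the average of $N$ independent matrices, each equal to $A_k$ with probability $d_k(y)$. Then $G$ has mean zero, and $A^{-1}G^2A^{-1}$ has mean $\Gamma/N$. In the average of (\ref{dens}) and (\ref{det}) over $M$, the terms linear in $G$ vanish. Since a maximum is at least an average,
\[
\max_{M\in\mathcal M}Z_M(y)\geq(n-1)\log(1+s)-\frac{s^2}{2N}\left(\frac{\tr\Gamma}{1-s\kappa}+\frac{y^T\Gamma y}{\sigma^2}\right).
\]
The right-hand side is at least the exponent in (\ref{exp}), and (\ref{union}) completes the proof.

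\medskip\noindent\textbf{Proof of Theorem \ref{T2}}

Condition (\ref{cond}) holds with $\alpha=\lambda$ and $\chi=1+\kappa$. On $[1,\chi]$ we have $\psi(x)\leq\kappa(x-1)/x^2\leq\kappa(x-1)/x$. Hence, (\ref{var}) yields
\[
\Gamma\preceq\kappa\lambda A^{-1}R(d)A^{-1}\preceq\kappa R(d)A^{-1}.
\]
It follows that $\tr\Gamma\leq\kappa\,\widehat{df}$ and $y^T\Gamma y\leq\kappa\lambda c^TR(d)c$, so that the first claim is a consequence of (\ref{local}). For the second, $\E\,\widehat{df}\leq df$ by Lemma \ref{L2}, while $\lambda c^TR(d)c\leq y^T\widehat y$, whose expectation is $\sigma^2df$ when $\mu=0$.

\medskip\noindent\textbf{Proof of Theorem \ref{T3}}

Suppose first that $\mathcal A$ is finite. Its elements satisfy (\ref{cond}), so Lemma \ref{L1} applies to it. Repeat the proof of Lemma \ref{L3} with $N=1$, taking for $\mathcal M$ the $m$ enclosing matrices. At a fixed $y$, draw $M$ according to any representation of the optimal $A$ as a convex combination of these matrices. Then $G$ has mean zero, and the mean of $A^{-1}G^2A^{-1}$ is at most $(\theta^2/4)I$ by the argument given for (\ref{var}). We obtain (\ref{exp}) with $\theta^2(\ell+\|y\|^2/\sigma^2)/8$ in place of $V$, and (\ref{main}) follows as before.

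In general, take increasing finite subsets $\mathcal A_j$ whose union is dense in $\mathcal A$, and let $n_j(y)$ be the corresponding numbers of selected kernels. Their optimal values converge to the optimal value for $\mathcal A$. Fix $y$, and let $k=\liminf_jn_j(y)$. Along a subsequence, there are solutions with $k$ terms whose matrices and weights converge. The limit is optimal for $\mathcal A$, so that $n(y)\leq k$. By compactness, the sets $\{y:n(y)\leq k\}$ are closed, so $n$ is measurable. Fatou's lemma now gives the result.

\medskip\noindent\textbf{Proof of Theorem \ref{T4}}

Put $\Lambda=\log(m/\sqrt D)$ and $w=\theta^2D/4$. Fix $0<s<1/\kappa$, and let $N=\lceil s\sqrt{w/\Lambda}\rceil$. Since $\Lambda=o(D)$, we have $N\to\infty$. The ratio $m/N$ has order $e^\Lambda\sqrt\Lambda$, so that
\[
\log\binom{m+N-1}{N}\leq N\log\frac{e(m+N)}{N}=(1+o(1))\,s\sqrt{w\Lambda}.
\]
Jensen's inequality in (\ref{exp}), together with (\ref{EV}), gives
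\[
\overline n-1\leq\frac{s}{\log(1+s)}\left(1+o(1)+\frac1{1-s\kappa}\right)\sqrt{w\Lambda}.
\]
Since $s$ can be arbitrarily small and $2\sqrt{w\Lambda}=\theta\sqrt{D\Lambda}$, inequality (\ref{sharp}) follows.

If $\rho^2=o(\ell)$, then $D\sim\ell$ and $\Lambda\sim\log(m/\sqrt{\chi\ell})$. Average the conclusion of Lemma \ref{L4} over $y\sim\mathcal N(\mu,\sigma^2I)$. By Fubini's theorem, some realization of (\ref{rand}) has $\E n\geq(1-o(1))\theta\sqrt{D\Lambda}$. If $\rho^2/\ell\to\infty$ and $m<\ell$, then $D\sim\rho^2/2$ and $\Lambda\sim\log(m/\rho)$, and the same lower bound follows from Lemma \ref{L5}.

\medskip\noindent\textbf{Proof of Lemma \ref{L4}}

Assume $\lambda=1$, and put
\[
r=\lfloor\ell/(\chi+1)\rfloor,\qquad p=r/\ell\leq1/2,\qquad a=1+\kappa p\leq2.
\]
The hypotheses imply $\Lambda=o(r)$ and $p\sim1/(\chi+1)$. Thus,
\begin{equation}\label{par}
\frac{\kappa\sqrt{p(1-p)}}{a}\sim\frac\theta2,\qquad\kappa^2p\leq\theta^2\leq\chi.
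\end{equation}
Since the distribution of $n(y)$ does not depend on $y\neq0$, we may take $y\sim\mathcal N(0,I)$, independent of the kernels. Let $B_k=A_k-aI=\kappa(P_k-pI)$ and $B(d)=\sum_kd_kB_k$. For every unit vector $u$ and every $d\in\Delta_m$,
\begin{equation}\label{res}
a^2\left(u^TA(d)^{-1}u-\frac1a\right)=-u^TB(d)u+(B(d)u)^TA(d)^{-1}(B(d)u).
\end{equation}

\emph{Step 1: reduction to the optimal value.} Every $A(d)$ has trace $a\ell$, so that $\tr A^{-1}\geq\ell/a$. Stein's identity, applied conditionally on the kernels, gives $\E\tr\nabla c=\E y^Tc$. Here $y^Tc$ is the optimal value of Problem \ref{P2}. Using (\ref{jac}), rotation invariance and $\E\|y\|^2=\ell$, we obtain, for any fixed unit vector $u$,
\begin{equation}\label{stein}
\E\tr(A^{-1}\Pi)\geq\ell\left(\frac1a-\E\min_{d\in\Delta_m}u^TA(d)^{-1}u\right).
\end{equation}

\emph{Step 2: a feasible combination.} The variables $\beta_k=u^TP_ku$ are independent, with Beta distribution of parameters $r/2$ and $(\ell-r)/2$. Their mean is $p$, and their variance is $\tau^2=2p(1-p)/(\ell+2)$. The density of $\xi_k=(\beta_k-p)/\tau$ is
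\[
f(x)=f(0)\left(1+\frac{\tau x}p\right)^{r/2-1}\left(1-\frac{\tau x}{1-p}\right)^{(\ell-r)/2-1},
\]
where $f(0)\to(2\pi)^{-1/2}$ by Stirling's formula. Since $\tau/(1-p)\leq\tau/p\leq\sqrt{2/r}$, expansion of the logarithms gives $\log f(x)=-(1+o(1))x^2/2$ whenever $x\to\infty$ and $x=o(\sqrt r)$.

Fix $0<\delta<1$, and let $x=(1-\delta)\sqrt{2\Lambda}$ and $N=\lceil\sqrt{\chi\ell}\rceil$. For large $\ell$, the number of indices with $\xi_k\in[x,x+1]$ is binomial with mean at least
\[
me^{-(1-\delta)\Lambda}=\sqrt{\chi\ell}\,e^{\delta\Lambda}\geq2N.
\]
By Chernoff's bound, there are at least $N$ such indices, except with probability at most $e^{-N/4}$. When this occurs, let $d^*$ be uniform on the first $N$ of them.

Write $P_ku=\beta_ku+w_k$, where $w_k\perp u$ and $\|w_k\|^2=\beta_k(1-\beta_k)$. Conditionally on $\beta_1,\ldots,\beta_m$, the $w_k$ are independent. They have mean zero, by invariance under the orthogonal map $2uu^T-I$. For the chosen indices and large $\ell$, $\|w_k\|^2\leq p+\tau(x+1)\leq2p$. Therefore,
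\[
u^TB(d^*)u\geq\kappa\tau x,\qquad\E\left[\|B(d^*)u\|^2\mid\beta_1,\ldots,\beta_m\right]\leq\kappa^2\left(\tau^2(x+1)^2+\frac{2p}N\right).
\]
Insert these bounds into (\ref{res}), using $A(d^*)\succeq I$, and bound the minimum in (\ref{stein}) by one on the exceptional event. This gives
\[
\E\tr(A^{-1}\Pi)\geq(1-e^{-N/4})\frac{\ell\kappa\tau x}{a^2}-\ell\kappa^2\left(\tau^2(x+1)^2+\frac{2p}N\right)-\ell e^{-N/4}.
\]
By (\ref{par}), the first term is asymptotic to $(1-\delta)\theta\sqrt{\ell\Lambda}/a$. The second is $O(\theta^2\Lambda+\theta\sqrt\ell)=o(\theta\sqrt{\ell\Lambda})$, and the third tends to zero. Since $\delta$ is arbitrary,
\begin{equation}\label{gap}
\E\tr(A^{-1}\Pi)\geq(1-o(1))\frac{\theta\sqrt{\ell\Lambda}}{a}.
\end{equation}
The first claim follows from $\tr(A^{-1}\Pi)\leq n-1$ and $a\leq2$.

\emph{Step 3: the constant for fixed $\chi$.} Now $\log m=o(\ell)$. Fix $0<\delta<1$. We show that the optimal matrix satisfies $\|A-aI\|\leq\delta$, except with probability exponentially small in $\ell$. Condition on $y$, and put $u=y/\|y\|$.

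For a unit vector $v$, the variable $v^TP_kv$ is distributed as the sum of the squares of $r$ coordinates of a uniform point on the sphere. This is a $2$-Lipschitz function of that point. By concentration on the sphere \cite[Theorem 5.1.4]{Vershynin18}, $v^TB_kv$ is centered and sub-Gaussian, with sub-Gaussian norm $O(\ell^{-1/2})$. By polarization, the same holds for $v^TB_kv'$, for any unit vectors $v,v'$. Two consequences are needed.

First, let $B_S$ be the average of the $B_k$ over a set $S$ of $j$ indices. Hoeffding's inequality for sub-Gaussian sums, applied on a $1/4$-net of the sphere with at most $9^\ell$ points, gives
\[
\PP\Big(\max_{|S|=j}\|B_S\|>\delta\Big)\leq2m^j9^\ell\exp(-c_0j\ell\delta^2),
\]
where $c_0>0$ depends only on $\chi$. Fix $j$, independent of $\ell$, so that this is at most $e^{-\ell}$ for large $\ell$.

Second, for any fixed $\eta>0$, outside an event of exponentially small probability,
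\[
|u^TB_ku|\leq\eta\quad\textrm{for all }k,\qquad|(B_iu)^TB_ku|\leq\eta\quad\textrm{for all }i\neq k.
\]
This follows from a union bound, where for the second family one conditions on $B_i$ and uses $\|B_iu\|\leq\kappa$.

Assume that neither exceptional event occurs. The eigenvalues of $B_k$ are $\kappa(1-p)$ and $-\kappa p$, so that $\kappa p\leq\|B_ku\|\leq\kappa$. Hence, for all $d\in\Delta_m$,
\[
\kappa^2p^2\|d\|^2-\eta\leq\|B(d)u\|^2\leq\kappa^2\|d\|^2+\eta.
\]
Comparing the optimal $d$ with the uniform vector by means of (\ref{res}), we find
\[
-\eta+\frac{\kappa^2p^2\|d\|^2-\eta}{\chi}\leq2\eta+\frac{\kappa^2}m.
\]
If $\eta$ is small enough in terms of $j$ and $\chi$, this implies $\max_kd_k\leq\|d\|\leq1/j$ for large $\ell$. Any such $d$ is a convex combination of uniform distributions on sets of $j$ indices. Thus, $\|A-aI\|=\|B(d)\|\leq\delta$, and $\tr(A^{-1}\Pi)\leq(n-1)/(a-\delta)$.

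On the exceptional events, $\tr(A^{-1}\Pi)\leq\ell$. Therefore,
\[
\E\tr(A^{-1}\Pi)\leq\frac{\E n-1}{a-\delta}+o(1).
\]
Combining this with (\ref{gap}) and letting $\delta\to0$ proves the second claim.

\medskip\noindent\textbf{Proof of Lemma \ref{L5}}

Assume $\lambda=\sigma=1$, and put $p=1/(\chi+1)$ and $q=1-p$, so that $x^k=\sqrt p\,e_0+\sqrt q\,e_k$. Consider the equation
\begin{equation}\label{thr}
\sum_{k=1}^m(y_k-t)_+=\kappa\sqrt q\,\tau(t),\qquad\tau(t)=\frac{\sqrt p\,y_0+\sqrt q\,t}{1+\kappa p}.
\end{equation}
Its left-hand side is continuous and non-increasing in $t$, and its right-hand side equals $(\theta y_0+\kappa t)/2$. Hence, there is a unique solution $t^*$.

For a standard Gaussian $\xi$, let $h(t)=\E(\xi-t)_+$. Integration of the usual Gaussian tail bound gives, for $t>0$,
\begin{equation}\label{mills}
h(t)\leq\PP(\xi>t)/t,\qquad\E(\xi-t)_+^2\leq2h(t)/t.
\end{equation}
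Fix $0<\delta<1$, and define $t_1$ by $mh(t_1)=(1-\delta)\theta\rho/2$. Since $\log h(t)\sim-t^2/2$ as $t\to\infty$, we have $t_1\sim\sqrt{2\log(m/\rho)}$. By (\ref{mills}) and Chebyshev's inequality, the left-hand side of (\ref{thr}) at $t_1$ is asymptotic in probability to $(1-\delta)\theta\rho/2$. At $t=0$, it has order $m\gg\rho$. At both points, the right-hand side is asymptotic in probability to $\theta\rho/2$. Thus, $0<t^*<t_1$ with probability tending to one. In addition, $\tau^*=\tau(t^*)$ has order $\rho\geq\sqrt\ell$, whereas $t_1$ and $\max_{1\leq k\leq m}|y_k|$ are $O(\sqrt{\log\ell})$ in probability. Consequently, with probability tending to one,
\begin{equation}\label{event}
t^*<t_1,\qquad\tau^*>0,\qquad\max_{1\leq k\leq m}(t^*-y_k)_+\leq\tau^*.
\end{equation}

On this event, define
\[
b_k=\frac{(y_k-t^*)_+}{\sqrt q},\qquad d_k=\frac{b_k}{\kappa\tau^*},\qquad c=y-\sum_{k=1}^mb_kx^k.
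\]
By (\ref{thr}), $\sum_kb_k=\kappa\tau^*$, so that $d\in\Delta_m$. Moreover,
\[
(x^k)^Tc=\sqrt p\,y_0+\sqrt q\,y_k-p\kappa\tau^*-qb_k=\tau^*-\sqrt q\,(t^*-y_k)_+.
\]
This quantity lies in $[0,\tau^*]$, and equals $\tau^*$ whenever $d_k>0$. It follows that $A(d)c=c+\sum_kb_kx^k=y$. Since $c^TA_kc=\|c\|^2+\kappa((x^k)^Tc)^2$, conditions (\ref{kkt}) hold, and $c=c(y)$. The $x^k$ are linearly independent, so any solution $d'$ satisfies $\kappa d'_k(x^k)^Tc=b_k$, and thus $d'_k>0$ whenever $y_k>t^*$.

On the event (\ref{event}), $n(y)$ is therefore at least the number of indices $1\leq k\leq m$ with $y_k>t_1$. This number is binomial and, by (\ref{mills}), its mean is at least
\[
mt_1h(t_1)\sim(1-\delta)\,\theta\sqrt{\frac{\rho^2}2\log\frac m\rho}.
\]
A binomial variable whose mean tends to infinity is asymptotic to its mean in probability. Since $\delta$ is arbitrary, the Lemma follows.

\end{document}
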